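# Core-Sets for Balls by Moving One Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Bădoiu and Clarkson showed that, for every $\epsilon>0$, a finite set $P\subset\mathbb R^d$ has a subset $S$ of at most $\lceil 2/\epsilon\rceil$ points whose smallest enclosing ball has a center within $(1+\epsilon)R$ of every point of $P$. Here $R$ is the radius of the smallest ball enclosing $P$. We give a short, self-contained proof. The set $S$ is the support of a probability distribution of largest variance among those with at most $\lceil 2/\epsilon\rceil$ atoms in $P$, and the proof only checks what happens when weight moves from one point to another. Summing the resulting inequality over $S$ also gives the known optimal size $\lceil 1/\epsilon\rceil$.

## 1 Introduction

Let $P\subset\mathbb R^d$ be a nonempty finite set whose smallest enclosing ball has radius $R$. Call $S\subseteq P$ an *$\epsilon$-core-set* if every point of $P$ lies within $(1+\epsilon)R$ of the center of the smallest ball enclosing $S$. Bădoiu, Har-Peled and Indyk [BHI] discovered that $O(1/\epsilon^2)$ points suffice in every dimension. Bădoiu and Clarkson reduced this to $\lceil 2/\epsilon\rceil$ [BC1, Theorem 2.1], and later to the optimal $\lceil 1/\epsilon\rceil$ [BC2]. Kumar, Mitchell and Yıldırım [KMY] independently obtained $O(1/\epsilon)$.

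The earlier proofs of these linear bounds follow three routes.

- The proof in [BC1] adds farthest points one at a time. It uses the half-space lemma of [GIV] and the triangle inequality to get two lower bounds on each new radius, balances them, and solves a nonlinear recurrence.
- The proof in [BC2] adds a point and then deletes one. It uses lemmas on the geometry of a simplex to find a facet whose enclosing ball is nearly as large as that of the simplex (see also [KS, Lemma 10]).
- Clarkson [C] and Yıldırım [Y] pass to the dual problem, which is to maximize a variance, and analyze the convergence of the Frank–Wolfe method. For tight sizes, [C] adds "away" steps that drop a point of small weight.

Our proof needs no half-space lemma, duality theorem, simplex geometry or recurrence. It takes one extremal object and derives one inequality, by expanding a square. Applied inside $S$, the inequality identifies the smallest ball enclosing $S$. Applied to any other point of $P$, it shows that the point is close enough to the center.

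The bounds are not new, and the ingredients have precedents. The closest arguments are those of [BC2] and [C], from which we take the variance objective and the idea of giving up a light point. Moving weight between two points is the pairwise step of Mitchell, Dem'yanov and Malozemov [MDM]; see [LJ]. Summing over all swaps, as in Section 3, is a device from local search for determinants [MSTX], used for core-sets of ellipsoids in [BMV]. Our contribution is the observation that, at a maximizer with bounded support, the pairwise step alone proves the theorem.

Section 2 contains the whole proof of the $\lceil 2/\epsilon\rceil$ bound. The next two sections are supplements: one sharpens the bound, and the other turns the argument into an algorithm.

## 2 Core-sets for 1-centers

Write $B(S)$ for the smallest ball enclosing $S$, with center $c_{B(S)}$ and radius $r_{B(S)}$, and put $R\equiv r_{B(P)}$.

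A *weighting* assigns weights $w_p\ge0$ of total $1$ to the points of $P$. Its *support* is the set of points of positive weight. Its *mean* is $m=\sum_p w_p\,p$, and its *variance* is
$$\sum_p w_p\|p-m\|^2=\sum_p w_p\|p\|^2-\|m\|^2,$$
which does not depend on the choice of origin. A *move* transfers weight $t$, where $0<t\le w_s$, from a point $s$ of the support to a point $q\in P$.

**Lemma 2.1.** *Let $w$ be a weighting with support $S$, and place the origin at its mean.*

*(a) If moving weight $t$ from $s$ to $q$ does not increase the variance, then*
$$\|q\|^2\le\|s\|^2+t\,\|q-s\|^2. \tag{2.1}$$

*(b) If no move between points of $S$ increases the variance, then $c_{B(S)}=0$ and $\|s\|=r_{B(S)}$ for all $s\in S$.*

*Proof.* (a) The new mean is $t(q-s)$, so the variance changes by $t(\|q\|^2-\|s\|^2)-t^2\|q-s\|^2$. Divide by $t$.

(b) Letting $t\to0$ in (2.1) gives $\|q\|\le\|s\|$ for all $q,s\in S$, so the points of $S$ have a common norm $r$. As the mean is $0$, every $z\in\mathbb R^d$ satisfies
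$$\sum_{s\in S}w_s\|s-z\|^2=r^2+\|z\|^2. \tag{2.2}$$
So a ball that encloses $S$ has radius greater than $r$ unless its center is $0$. ∎

**Theorem 2.1** (Bădoiu and Clarkson). *For every nonempty finite $P\subset\mathbb R^d$ and every $\epsilon>0$, there is a set $S\subseteq P$ of at most $\lceil2/\epsilon\rceil$ points such that $\|q-c_{B(S)}\|\le(1+\epsilon)R$ for all $q\in P$.*

*Proof.* Let $k\equiv\lceil2/\epsilon\rceil$. The weightings supported on at most $k$ points form a compact set; take one of largest variance. Let $S$ be its support, and place the origin at its mean. Call a move *legal* if it leaves at most $k$ points in the support. No legal move increases the variance. Moves inside $S$ are legal, so Lemma 2.1(b) gives $c_{B(S)}=0$ and $\|s\|=r_{B(S)}\le R$ for all $s\in S$.

For each $q\in P$ there is a legal move to $q$ with $t\le1/k$. Indeed, if $|S|<k$ then every move is legal, and if $|S|=k$ we can move the entire weight of the lightest point of $S$. Since $\|q-s\|\le2R$, inequality (2.1) gives
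$$\|q\|^2\le R^2+\frac{4R^2}{k}\le(1+2\epsilon)R^2\le(1+\epsilon)^2R^2. \qquad ∎$$

The same proof covers compact $P$, by maximizing over $k$-tuples of points and their weights. Also, if $|S|<k$, then letting $t\to0$ in (2.1) shows that $B(S)$ contains $P$. Adding points of $P$ to $S$ then leaves $B(S)$ unchanged, so $S$ can be given exactly $\min(k,|P|)$ points.

## 3 The optimal size

The proof above used only the lightest point of $S$. Using all of them gives the bounds of [BC2].

**Theorem 3.1.** *Let $P\subset\mathbb R^d$ be nonempty and finite, and let $k\ge1$ be an integer. Let $S$ be the support of a weighting of largest variance among those supported on at most $k$ points. For $q\in P$, put $D\equiv\|q-c_{B(S)}\|$ and $r\equiv r_{B(S)}$. Then*
$$(k-1)D^2\le(k+1)r^2\qquad\text{and}\qquad D\le(1+1/k)R.$$

*Proof.* Place the origin at the mean. As before, $c_{B(S)}=0$ and all points of $S$ have norm $r$. If $|S|<k$, then $D\le r\le R$, as just noted, and both bounds hold.

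If $|S|=k$, then for each $s\in S$ it is legal to move all of $w_s$ to $q$. Sum these $k$ instances of (2.1), and apply (2.2) with $z=q$:
$$kD^2\le kr^2+\sum_{s\in S}w_s\|q-s\|^2=(k+1)r^2+D^2.$$
This is the first bound.

For the second we may assume $D>R$. The triangle inequality gives $\|c_{B(P)}\|\ge D-R$, so (2.2) with $z=c_{B(P)}$ gives $R^2\ge r^2+(D-R)^2$. That is, $r^2\le D(2R-D)$. Substituting into the first bound and dividing by $D$ gives $(k-1)D\le(k+1)(2R-D)$, or $kD\le(k+1)R$. ∎

Thus $\lceil1/\epsilon\rceil$ points suffice in Theorem 2.1.

One may ask for more, namely that $B(S)$ itself contain $P$ after expansion by $1+\epsilon$ about its center. By the first bound, this holds whenever $k\ge2$ and $2/(k-1)\le2\epsilon$. So it holds for $k=\lceil1/\epsilon\rceil+1$, and also for $k=\lceil2/\epsilon\rceil$ when $\epsilon<2$.

The regular simplex, the standard example, shows that both bounds are tight. Let $P$ consist of the $k+1$ standard unit vectors of $\mathbb R^{k+1}$. By (2.2) with equal weights, the smallest ball enclosing any $j$ of them is centered at their centroid and has squared radius $1-1/j$. Each omitted vector is at squared distance $1+1/j$ from that center. Among $j\le k$ the best choice is $j=k$, and it gives equality in both bounds.

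## 4 Simple algorithm for the core-set

The global maximum is convenient, but it need not be computed. Let $k\equiv\lceil2/\epsilon\rceil$, let $T$ consist of any one point of $P$, and repeat the following round, a variant of the add-and-delete step of [BC2].

Find a weighting of largest variance supported in $T$, and let $S$ be its support. Find the point $q\in P$ farthest from its mean. Form the next $T$ from $S$ by deleting the lightest point if $|S|=k$, and then adding $q$.

**Claim 4.1.** *In one of the first $1+\lfloor k\ln(1+1/\epsilon^2)\rfloor$ rounds, $S$ is an $\epsilon$-core-set of at most $k$ points.*

*Proof.* We always have $|S|\le|T|\le k$. In a given round, place the origin at the mean. By Lemma 2.1(b), $c_{B(S)}=0$ and the variance is $r^2$, where $r\equiv r_{B(S)}\le R$.

Suppose the round fails, so that $\|q\|>(1+\epsilon)R$; in particular $R>0$. Take a total weight $1/k$ from $S$, lightest points first, and give it to $q$. The result is supported in the next $T$. Its mean is $(q-a)/k$ for some $a$ in the convex hull of $S$, and $\|q-a\|\le2R$. So the variance rises by at least
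$$\frac{\|q\|^2-r^2}{k}-\frac{4R^2}{k^2}\ \ge\ \frac{(1+\epsilon^2)R^2-r^2}{k}.$$
Hence each failed round multiplies the gap $(1+\epsilon^2)R^2-r^2$ by at most $1-1/k$. The gap starts at $(1+\epsilon^2)R^2$ and is never below $\epsilon^2R^2$. If the first $N$ rounds all fail, then $\epsilon^2\le e^{-N/k}(1+\epsilon^2)$, so $N\le k\ln(1+1/\epsilon^2)$. ∎

It is therefore enough to run this many rounds and output the $S$ whose farthest point was nearest. Each round takes one scan of $P$ and one concave quadratic maximization in at most $k$ variables.

## 5 Conclusions

The core-set theorem for balls follows from the single inequality (2.1), and so does its optimal form. The gain is in the proof. We do not improve any running time, and for small $\epsilon$ the bound in Claim 4.1 exceeds the number of rounds of the greedy algorithm of [BC1] by a logarithmic factor.

If only the radius of $B(P)$ is to be approximated, about half as many points as in Section 3 suffice [BK, KS]. That result does not directly give Theorem 2.1, since the general conversion from a radius guarantee to a center guarantee turns an error $\epsilon$ into one of order $\sqrt\epsilon$ [BK, Lemma 2.6].
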